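# The Limits of Out-of-Sample Tests for Factor-Augmented Regressions with Weaker Loadings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Margaritella and Stauskas (2024) justify tests of forecast accuracy and encompassing with recursively estimated factors whose loadings have strength $N^\alpha$, $\alpha>1/2$. We ask what any forecasting method and any out-of-sample test can achieve with weaker loadings. A test counts as out-of-sample if it keeps its level whenever the target is unpredictable from the past, however the panel behaves. In a one-factor model with independent Gaussian errors and bounded $\rho=TN^{2\alpha-1}$, we find the detection boundary of these tests, and their exact asymptotic power envelope for $\rho\le1$. At $\rho=1$ the smallest detectable coefficient has order $(T\log T)^{-1/4}$, whereas an in-sample test that relies on strict exogeneity detects every order above $T^{-1/3}$. Out-of-sample evaluation therefore has a polynomial cost that no method avoids. Under mild conditions on the forecasts, we also show that no factor estimator makes the unadjusted accuracy tests equivalent to their observed-factor versions unless $\rho\to\infty$.

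**Keywords**: *Out-of-Sample Tests, Weak Loadings, Power Envelope, Directed Information*

## 1 Introduction

Forecasters trust out-of-sample comparisons because a forecast cannot be fitted to the outcome against which it is scored. This protection survives when the predictors react to past values of the target, and its price is usually modest. With a fixed number of observed predictors, in-sample tests often have higher local power (Inoue and Kilian, 2005; Hansen and Timmermann, 2015), but the best tests of both kinds detect coefficients of order $T^{-1/2}$.

Estimated factors add a second learning problem. Gonçalves, McCracken and Perron (2017) show that recursively estimated principal components (PC) can replace strong factors in nested comparisons. Margaritella and Stauskas (2024), henceforth MS, prove such an equivalence for the tests of Pitarakis (2023, 2025). They use the weaker loadings of Bai and Ng (2023), with $\alpha>1/2$ and coefficients of order $T^{-1/4}$. Weaker conditions for PC estimation and forecasting appear in Choi and Yuan (2024), Fan, Yan and Zheng (2024) and Boot and Keijsers (2025). These results concern particular procedures, and leave open what a better forecast or a better test could do.

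We answer this question in a Gaussian one-factor model, where the relevant index is $\rho=TN^{2\alpha-1}$. The value $\rho=1$ is the spectral threshold of Baik, Ben Arous and Péché (2005). For bounded $\rho$ we make three contributions.

1. A single explicit quantity determines which vanishing coefficients can be detected out of sample. For $\rho\le1$ it gives the exact power envelope, which recursive partial least squares (PLS) forecasts attain.
2. Whenever $\rho\to1$, some alternatives are detected consistently in sample and by no out-of-sample test. At the threshold the gap is polynomial in $T$.
3. For forecasts obeying mild size conditions, the statistics in MS have no power against their $T^{-1/4}$ alternatives when $\rho\le1$. The equivalence theorem of MS fails for every bounded $\rho$, whichever factor estimator is used.

The closest lower bounds that we know of concern the presence of a factor in a panel (Onatski, Moreira and Hallin, 2013; El Alaoui and Jordan, 2018) and spectral recovery from correlated panels (Mergny and Zdeborová, 2025). They impose no real-time constraint.

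Our proofs combine three existing tools. The first is directed information (Massey, 1990), whose link to testing is discussed by Permuter, Kim and Weissman (2011). The second is information percolation (Abbe and Boix-Adserà, 2020; Polyanskiy and Wu, 2020). The third is the bidiagonalization of Golub and Kahan (1965), which computes PLS (Eldén, 2004) and has an explicit law for Gaussian matrices (Dumitriu and Edelman, 2002; Bloemendal and Virág, 2013).

As for notation, $c$ and $C$ are positive constants that may change between lines, and $\asymp$ and $\lesssim$ hold up to such constants. We write $\Phi$ for the standard normal distribution function, $z_a=\Phi^{-1}(1-a)$ for a level $a\in(0,1/2)$, and $\mathrm{KL}$ for Kullback–Leibler divergence. Limits are taken as $T\to\infty$.

## 2 Econometric Setup & Tests

For $t=1,\dots,T$, let
$$y_{t+1}=\beta f_t+u_{t+1},\qquad \mathbf x_t=\boldsymbol\lambda f_t+\mathbf e_t\in\mathbb R^N.\tag{2.1}$$
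The benchmark forecast is taken to be known and has been subtracted. The information at date $t$ is $\mathcal F_t=\sigma(\mathbf x_1,\dots,\mathbf x_t,y_2,\dots,y_t)$. Forecasts are evaluated at $t>k_0=\lfloor\pi_0T\rfloor$, for fixed $\pi_0\in(0,1)$. Put
$$h=\beta^2,\qquad\theta=N^\alpha,\qquad\rho_n=n\theta^2/N,\qquad\rho=\rho_T.$$

**A.1 (Errors).** All $u_t$ and $e_{i,t}$ are independent $\mathcal N(0,1)$.

**A.2 (Factor and Loadings).** The factor and loadings are nonrandom. They satisfy $\boldsymbol\lambda'\boldsymbol\lambda=\theta$, with $\alpha\in[0,1]$ and $N\ge4$, and $\max_{n\le T}|\sum_{t\le n}(f_t^2-1)|\le M\sqrt T$ for a fixed $M$.

**A.3 (Rates).** $\rho=O(1)$ and $0<\beta\to0$.

Random factors that are independent of the errors are covered by conditioning. A.3 allows, for example, $T\asymp N^{1-2\alpha}$ for any $\alpha\in[0,1/2)$.

Let $\mathcal H_1$ contain the laws (2.1) that satisfy A.1 and A.2 for the given $(\alpha,\beta)$. Let $\mathcal H_0$ contain all laws under which, for every $t>k_0$, $y_{t+1}$ is independent of $\mathcal F_t$ and has a common symmetric distribution, with variance in $[1,2]$ and fourth moment at most 10. Thus $\mathcal H_0$ says that the target is unpredictable, and it leaves the panel free.

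A test may be randomized, use the whole sample, and depend on $(\alpha,\beta)$. Its *size* is its largest rejection probability on $\mathcal H_0$, and its *power* is its smallest rejection probability on $\mathcal H_1$. It is an *out-of-sample test of level $a$* if its size is at most $a+o(1)$.

### 2.1 All Out-of-Sample Tests

Define the increasing function $q$ and the quantity $V$ by
$$q(\tau)=\begin{cases}\dfrac{\tau h}{1-\tau+\beta},&0\le\tau\le1,\\[2mm]1-1/\tau+\beta,&\tau>1,\end{cases}\qquad V=h\sum_{n=k_0}^{T-1}q(\rho_n).\tag{2.2}$$
For bounded $\rho$ and $\beta T\to\infty$, comparison with an integral gives
$$V\asymp\begin{cases}T\beta^4\rho\log\dfrac4{1-\rho+\beta},&\rho\le1,\\[2mm]T\beta^2\{\varepsilon^2+\beta^2\log(2/\beta)\},&\rho\ge1,\end{cases}\qquad\varepsilon=1-1/\rho.\tag{2.3}$$

The lower bounds use one design, denoted $P_*$. It draws the $f_t$ as independent fair signs, and the $\lambda_i$ as independent fair signs multiplied by $\sqrt{\theta/N}$. It is a mixture of members of $\mathcal H_1$. Let $\mu_t=\mathbb E_*(f_t\mid\mathcal F_t)$ be the best real-time factor estimate under $P_*$.

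**Lemma 1.** *Let $0<\beta\le1$. Then $\mathbb E_*\mu_{n+1}^2\le6q(\rho_n)$. If $\rho_n\le1$, also $\mathbb E_*\mu_{n+1}^2\le\min\{\rho_nh/(1-\rho_n),\,2\beta\}$. If $N\ge4\rho$, also $\mathbb E_*\mu_{n+1}^2\le1-e^{-4\rho}$.*

**Lemma 2.** *For $0<\beta\le1$ there is a law $Q\in\mathcal H_0$ with*
$$\mathrm{KL}(P_*\|Q)\le\tfrac h2(1+4h)\sum_{t>k_0}\mathbb E_*\mu_t^2.$$

**Proofs:** Supplement (Section S1).

Under $Q$ the target is pure noise, and the panel reacts to it in a way that imitates a useful factor. The resulting bound can be attained.

**Theorem 1.** *(i) For $0<\beta\le1$, every test satisfies $\ \text{power}\le\text{size}+3\sqrt V$.*

*(ii) Under A.3, if $V\to\infty$, some out-of-sample test of level $a$ has power tending to one.*

**Theorem 2.** *Under A.3, let $\rho\le1$ and $V\to V_\infty\in(0,\infty)$. Every out-of-sample test of level $a$ has power at most*
$$\Phi\big(\sqrt{V_\infty}-z_a\big)+o(1),$$
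*and a test based on recursive PLS forecasts attains this value.*

**Proofs:** Supplement (Section S3.1).

**Example 1.** Theorems 1 and 2 give the following boundaries $\beta_*$. The last column refers to $\beta=\beta_0\beta_*$.

| Loadings | $\beta_*$ | $V_\infty$ |
|---|---|---|
| $\rho\to\rho_0\in(0,1)$ | $T^{-1/4}$ | $\beta_0^4\left\{\frac1{\rho_0}\log\frac{1-\pi_0\rho_0}{1-\rho_0}-(1-\pi_0)\right\}$ |
| $1-O(T^{-1/4})\le\rho\le1$ | $(T\log T)^{-1/4}$ | $\beta_0^4/4$ |
| $\rho\to\rho_0\in(1,\infty)$ | $T^{-1/2}$ | not determined here |

At the threshold the envelope does not depend on $\pi_0$. Almost all of the information comes from a vanishing fraction of the last forecasts.

**Remark 1.** Only the law $Q$ is used in the lower bounds. When $V\to0$, its panel is within $o(1)$ in total variation of the Gaussian factor panel. Adding an independent array to the panel, such as $r-1$ stronger common components, keeps $Q$ in $\mathcal H_0$ and cannot increase the divergence. Hence Theorem 1(i) extends to heterogeneous loadings, with the weakest exponent $\alpha_r$ in place of $\alpha$.

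### 2.2 The Cost of Evaluating Out of Sample

As a yardstick, we need one test that exploits independence between the target and the whole panel under the null. This is the independence assumed in A.1(iv) of MS.

**Proposition 1.** *Under A.3, let $Thq(\rho)\to\infty$. There is a test whose power tends to one, and whose rejection probability is at most $a$ whenever the $y_t$ are independent, symmetric and independent of the panel.*

**Corollary 1.** *If $\rho\to1$, there is a sequence $\beta\to0$ along which this test has power tending to one, while every out-of-sample test of level $a$ has power at most $a+o(1)$. If $|\rho-1|=O(T^{-1/3})$, this holds for all*
$$T^{-1/3}\ll\beta\ll(T\log T)^{-1/4}.$$
*Along these sequences, every test with power tending to one has size tending to one on $\mathcal H_0$.*

**Proofs:** Supplement (Section S3.2).

The reason is timing. An in-sample test applies the final factor estimate to all $T$ dates, and at $\rho=1$ that estimate has accuracy $q(1)=\beta$. A forecast must use the estimate available at its own date, and the average of $q(\rho_n)$ is only of order $\beta^2\log(1/\beta)$.

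### 2.3 The Encompassing and Accuracy Tests

We now let the statistics of MS use arbitrary forecasts. For $\mathcal F_t$-measurable $c_t$ and $d_t$, put $\hat u_{1,t+1}=y_{t+1}-c_t$ and $\hat u_{2,t+1}=\hat u_{1,t+1}-d_t$. With $T_0=T-k_0$ and fixed tuning parameters, each statistic has the form
$$g=\frac1{\hat\phi\gamma\sqrt{T_0}}\sum_{t>k_0}\big(b_{1t}\hat u_{1,t+1}^2-b_{2t}L_{t+1}\big).\tag{2.4}$$
The weights are nonrandom, nonnegative and bounded, with $\sum b_{1t}=\sum b_{2t}=T_0+O(1)$. Further, $\gamma^2=\lim T_0^{-1}\sum(b_{1t}-b_{2t})^2>0$, and $\hat\phi^2$ is the sample variance of $\hat u_2^2$. The encompassing test has $L=\hat u_1\hat u_2$. The three accuracy tests have $L=\hat u_2^2$, and their power-enhanced versions have $L=\hat u_2^2-d^2$.

**A.4 (Forecasts).** Under $P_*$, $\sum_{t>k_0}c_t^2=O_p(1)$ and $\sum_{t>k_0}d_t^4=o_p(T)$. For the encompassing and power-enhanced statistics, also $\sum_{t>k_0}d_t^2=O_p(\sqrt T)$.

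The first condition covers a recursively estimated autoregression. The second keeps $\hat\phi$ consistent. The third is met by the observed-factor forecast when $\beta=O(T^{-1/4})$.

**Theorem 3.** *Let the data follow $P_*$, and let A.3 and A.4 hold.*

*(i) If $V=o(\sqrt T)$, then $\limsup P_*(g>z_a)\le a$. This covers $\beta=\beta_0T^{-1/4}$ whenever $\limsup\rho\le1$.*

*(ii) Let $\beta=\beta_0T^{-1/4}$ with $\beta_0>0$. Let $g$ be an unadjusted accuracy statistic and $g_f$ its observed-factor version. Then $\liminf P_*(g_f-g>c)>0$ for some $c>0$.*

**Proof:** Supplement (Section S3.3).

Thus the conclusion of Theorem 1 in MS requires $TN^{2\alpha-1}\to\infty$, for PC and for every other estimator satisfying A.4. In particular, their exponent $1/2$ cannot be lowered without a growth condition on $T$. For $\rho\to\rho_0\in(0,1)$, part (i) shows that their statistics are powerless for all $\beta\ll T^{-1/8}$, while the best out-of-sample test reaches $T^{-1/4}$.

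## 3 Conclusion

For bounded $\rho$ in the Gaussian model, the quantity $V$ marks the limit of out-of-sample evidence for a weak factor. Near the spectral threshold, a relation can be clearly visible in sample although no forecasting method can confirm it.

The lower bounds apply to any larger model that contains $P_*$. Our attaining tests use Gaussian alternatives with unit error variances, and they are tuned to $(\alpha,\beta)$. Above the threshold we determine the order of the boundary but not its constant. We do not claim that $\rho\to\infty$ suffices for the equivalence in MS.

# Mathematical Supplement

## S1 Theoretical Results I: Lower Bounds

We use the following result of Abbe and Boix-Adserà (2020, Proposition 3.2 and Theorem 3.6 of the arXiv version).

> Place independent fair signs $\sigma_i$ on the vertices of a finite graph. On each edge observe $Y_{ij}=\sqrt{s_{ij}}\,\sigma_i\sigma_j+Z_{ij}$, with independent standard normal $Z_{ij}$. Open each edge independently with probability $\mathbb E[\mathbb E(\sigma_i\sigma_j\mid Y_{ij})^2]$. Then $\mathbb E[\mathbb E(\sigma_u\sigma_v\mid Y)^2]$ is at most the probability that an open path joins $u$ and $v$.

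For $Z\sim\mathcal N(0,1)$, the opening probability of an edge with parameter $s$ equals
$$e^{-s/2}\mathbb E[\tanh(\sqrt sZ)\sinh(\sqrt sZ)]\le e^{-s/2}\mathbb E[\sqrt sZ\sinh(\sqrt sZ)]=s.\tag{S.1}$$

**Proof of Lemma 1.** Take as vertices the dates $1,\dots,n+1$, the $N$ units, and an extra vertex $o$. With $\kappa=\theta/N$, put $f_t=\sigma_o\sigma_t$ and $\lambda_i=\sqrt\kappa\,\sigma_o\sigma_i$. This reproduces $P_*$. Each $x_{i,t}$ is an observation on the edge $(i,t)$, and each $y_{t+1}$ with $t\le n$ is an observation on $(o,t)$.

Open these two kinds of edges with probabilities $\kappa$ and $h$. By (S.1), $\mathbb E_*\mu_{n+1}^2\le p$, where $p$ is the probability that date $n+1$ is joined to $o$.

Let $r$ be the probability that a given unit is joined to $o$ after date $n+1$ is deleted. Such a path starts with an edge to one of $n$ dates. From there it reaches $o$ either directly or through other units. By symmetry and monotonicity, the second event has probability at most $p$. Hence $r\le n\kappa(h+p)$.

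Date $n+1$ is joined to $o$ exactly when, for some $i$, the edge $(i,n+1)$ is open and $i$ is joined to $o$ without that date. These $N$ events are increasing, and each has probability $\kappa r$. Decreasing events are positively correlated (Harris, 1960). So, with $z=\rho_n(h+p)$,
$$1-p\ge(1-\kappa r)^N\ge(1-z/N)^N\qquad\text{if }z\le N.$$
Since $z\le2\rho$, this proves the last claim of the lemma.

If $z<4$, use $(1-z/N)^N\ge\exp\{-z/(1-z/N)\}$ and $1-e^{-w}\le w/(1+w/2)$. As $N\ge4$, they give $p\le z/(1+z/4)$. This bound is trivial if $z\ge4$. Since $z\ge\rho_np$, it implies
$$(1-\rho_n)p+\rho_np^2/4\le\rho_nh.$$

For $\rho_n\le1$, we get $p\le\min\{\rho_nh/(1-\rho_n),2\beta\}$. This is at most $4q(\rho_n)$ if $\rho_n\le1/2$, and at most $3h/(1-\rho_n+\beta)\le6q(\rho_n)$ otherwise. For $\rho_n>1$, solving the quadratic inequality gives $p\le4(1-1/\rho_n)+2\beta\le4q(\rho_n)$. ∎

**Proof of Lemma 2.** Let $\varphi_\beta$ be the density of the equal mixture of $\mathcal N(\beta,1)$ and $\mathcal N(-\beta,1)$. Under $P_*$, the density of $y_{t+1}$ given $\mathcal F_t$ is
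$$\varphi_\beta(y)\{1+\mu_t\tanh(\beta y)\}.$$

Define $Q$ sequentially. Draw every variable from its $P_*$-conditional law given the past, except that each $y_{t+1}$ with $t>k_0$ is drawn independently from $\varphi_\beta$. This density has variance $1+h\le2$ and fourth moment $3+6h+h^2\le10$, so $Q\in\mathcal H_0$. The conditional laws of the panel cancel from the likelihood ratio, leaving
$$\frac{dP_*}{dQ}=\prod_{t>k_0}\{1+\mu_t\tanh(\beta y_{t+1})\}.$$

For $|w|\le1$, the even part of $(1+w)\log(1+w)$ is
$$\sum_{k\ge1}\frac{w^{2k}}{2k(2k-1)}\le\frac{w^2}2+\frac{w^4}5.$$
Moreover, $\int\tanh^2(\beta y)\varphi_\beta\le h$ by (S.1), and $\int\tanh^4(\beta y)\varphi_\beta\le10h^2$. As $\varphi_\beta$ is symmetric, date $t$ contributes at most $(h/2+2h^2)\mathbb E_*\mu_t^2$ to the divergence. ∎

## S2 Theoretical Results II: Partial Least Squares

A.1–A.3 are in force, and all statements are uniform over $\mathcal H_1$.

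### S2.1 The Recursion

Fix $n\in[k_0,T]$. Let $\mathbf X=\mathbf f\boldsymbol\lambda'+\mathbf E$ contain the first $n$ rows of the panel, and let $\mathbf s_1\in\mathbb R^n$ be a unit vector independent of $\mathbf E$. Define unit vectors $\mathbf w_k,\mathbf s_{k+1}$ and norms $A_k,B_k$ by
$$A_k\mathbf w_k=\Big(\mathbf I-\sum_{j<k}\mathbf w_j\mathbf w_j'\Big)\mathbf X'\mathbf s_k,\qquad B_k\mathbf s_{k+1}=\Big(\mathbf I-\sum_{j\le k}\mathbf s_j\mathbf s_j'\Big)\mathbf X\mathbf w_k.$$
When $\mathbf s_1\propto(y_2,\dots,y_{n+1})'$, the $\mathbf w_k$ are the PLS weights.

Put $p_k=\mathbf f'\mathbf s_k$ and $r_k=\boldsymbol\lambda'\mathbf w_k$. The unexplored parts of $\boldsymbol\lambda$ and $\mathbf f$ have squared norms
$$\Lambda_k=\theta-\sum_{j<k}r_j^2,\qquad F_k=\mathbf f'\mathbf f-\sum_{j\le k}p_j^2.$$

Before step $k$, consider the block of $\mathbf E$ orthogonal to $\mathbf s_1,\dots,\mathbf s_{k-1}$ and to $\mathbf w_1,\dots,\mathbf w_{k-1}$. By induction and rotation invariance, it is conditionally standard Gaussian. Step $k$ reveals one row of this block and then one column of the remainder. Resolving these along the unexplored parts of $\boldsymbol\lambda$ and $\mathbf f$ gives
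$$\begin{aligned}A_k^2&=(p_k\sqrt{\Lambda_k}+\xi_k)^2+\chi^2_{N-k},&A_kr_k&=\sqrt{\Lambda_k}\,(p_k\sqrt{\Lambda_k}+\xi_k),\\B_k^2&=(r_k\sqrt{F_k}+\xi_k')^2+\chi^2_{n-k-1},&B_kp_{k+1}&=\sqrt{F_k}\,(r_k\sqrt{F_k}+\xi_k').\end{aligned}\tag{S.2}$$
The standard normal variables $\xi_k,\xi_k'$ and the chi-squared variables are all independent.

Write $\tau=\rho_n$ and $\tau_+=\max(\tau,1)$, and set
$$G=\sum_{k=1}^K\tau^k,\qquad\nu=\sum_{k=0}^{K-1}\tau_+^{-k},\qquad\mathbf v=G^{-1/2}\sum_{k=1}^K\tau^{k/2}\mathbf w_k.$$
Given $\delta\in[h\tau_+,1]$, we take $K$ to be the largest integer with $h\nu\sum_{k=1}^K\tau_+^k\le\delta$. Then
$$\nu\le2/q(\tau),\qquad c\,\delta q(\tau)\le hG\le\delta,\qquad K\le CT^{1/3}\log T\ \text{ if }Thq(\tau)\ge1.\tag{S.3}$$

To see this for $\tau\le1$, note that $K=\nu=\lfloor\sqrt\delta/\beta\rfloor$, $q(\tau)\le\beta$ and $G\ge\frac\tau2\min\{K,1/(1-\tau)\}$.

For $\tau>1$, Cauchy–Schwarz gives $K^2\le\nu G$, so $\nu\le K\le1/\beta$. Also $\nu\le1/(1-1/\tau)$, which proves the first bound. Maximality of $K$ gives $h\nu G\ge c\delta$, and the second bound follows. Finally, $\tau^K\le1/h$ and $K\le1/\beta$ give $K\le C\log(2/\beta)/q(\tau)$, and $q(\tau)^3\ge hq(\tau)\ge1/T$.

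**Lemma 3.** *Put $m=\beta\sqrt n$ and $m_k=m\tau_+^{(k-1)/2}$. There is $\delta_0>0$ such that the following holds for large $T$. Suppose that $n^{-1/20}\le\delta\le\delta_0$, $K\le n^{2/5}$ and $|p_1|\le2m$. Given $\mathbf s_1$, with probability at least $1-4e^{-\delta^2m^2/(2\nu)}-n^{-2}$, for all $k\le K$,*
$$|p_k-\tau^{(k-1)/2}p_1|\le C\delta m_k,\qquad|\sqrt n\,r_k-\tau^{k/2}p_1|\le C\delta\sqrt\tau\,m_k.$$
*On the same event, $\Lambda_k/\theta$ and $F_k/n$ equal $1+O(\delta)$, and*
$$\mathbf v'\boldsymbol\lambda=\sqrt{G/n}\,\{p_1+O(\delta m)\}.$$

**Proof.** We have $N=n\theta^2/\tau\ge cn$. By chi-squared tail bounds, with probability at least $1-n^{-2}$ all the ratios $\chi^2_{N-k}/N$ and $\chi^2_{n-k-1}/n$ are within $n^{-9/20}$ of one. By A.2, so is $\mathbf f'\mathbf f/n$.

By the maximal inequality for Gaussian martingales, with probability at least $1-4e^{-\delta^2m^2/(2\nu)}$,
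$$\max_{k\le K}\Big|\sum_{j\le k}\tau_+^{-(j-1)/2}\xi_j\Big|\le\delta m,\quad\text{and likewise for }\xi'.\tag{S.4}$$
Work on both events. Then $|\xi_k|,|\xi'_k|\le2\delta m_k$. Put $\eta_k=n^{-9/20}+n^{-1}\sum_{j\le k}m_j^2$. The choice of $K$ gives $\sum_{k\le K}\eta_k\le2\delta$.

Suppose inductively that $|p_j|\le3m_j$ for $j\le k$, and that $|\sqrt n\,r_j|\le4\sqrt\tau\,m_j$ for $j<k$. Since $\theta\ge1$ and $\theta/N=\tau/(n\theta)$, the ratios $\Lambda_k/\theta$, $F_k/n$ and $A_k^2/N$ equal $1+O(\eta_k)$. The first line of (S.2) gives
$$\sqrt n\,r_k=\sqrt\tau\,\{p_k+\theta^{-1/2}\xi_k+O(\eta_km_k)\}.\tag{S.5}$$
For small $\delta_0$, this is at most $4\sqrt\tau\,m_k$ in absolute value. Hence $B_k^2/n=1+O(\eta_k)$, and the second line of (S.2) gives
$$p_{k+1}=\sqrt\tau\,p_k+\sqrt{\tau/\theta}\,\xi_k+\xi_k'+O(\eta_km_k).$$
Iterating,
$$p_{k+1}-\tau^{k/2}p_1=\sum_{j\le k}\tau^{(k-j)/2}\big\{\sqrt{\tau/\theta}\,\xi_j+\xi_j'+O(\eta_jm_j)\big\}.$$

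The Gaussian terms sum to $O(\delta m_k)$ by (S.4), using summation by parts if $\tau<1$. The remainders also sum to $O(\delta m_k)$, because $\tau^{(k-j)/2}m_j\le m_k$. This closes the induction and proves the bound on $p_k$. The bound on $r_k$ follows from (S.5).

Finally, $\mathbf v'\boldsymbol\lambda=G^{-1/2}\sum_k\tau^{k/2}r_k$ and $\sum_k\tau^{(k+1)/2}m_k\le2Gm$. These give the last claim. ∎

### S2.2 The Forecasts

**Lemma 4.** *Suppose that either $\rho\le1$ and $\liminf V>0$, or $V\to\infty$. There are $\mathcal F_t$-measurable $d_t$, $t>k_0$, and a constant $W=W_T$ such that*
$$\sum d_t^2=W\{1+o_p(1)\},\qquad\max|d_t|=o_p(\sqrt W),\qquad\sum d_tf_t=W\{1+o_p(1)\}+O_p(\sqrt W).$$
*Moreover, $hW=\{1+o(1)\}V$ if $\rho\le1$, and $hW\to\infty$ if $V\to\infty$. If $\rho\le1$, then also*
$$h\sum_{t>k_0}\mathbb E_*\mu_t^2\le\{1+o(1)\}V.\tag{S.6}$$

**Proof.** Since $V\le2hT$, we have $\beta\gtrsim T^{-1/2}$, so (2.3) applies. Let $\mathbf v_n$ and $G_n$ be computed from the first $n$ pairs, with $\mathbf s_1\propto(y_2,\dots,y_{n+1})'$. In each case below, $\beta\sqrt T\to\infty$. Kolmogorov's inequality and A.2 then give
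$$p_1=\beta\sqrt n\,\{1+o_p(1)\}\quad\text{uniformly in }n\in[k_0,T].\tag{S.7}$$

*Case 1: $\rho\le1$.* Take $\delta=\{\log(2/\beta)\}^{-1/2}$, and for $t>k_0$ set
$$\ell_t=\sqrt{hG_{t-1}},\qquad d_t=\ell_t\,\mathbf v_{t-1}'\mathbf x_t,\qquad W=\sum\ell_t^2.$$
By (2.3), $\beta\gtrsim(T\log T)^{-1/4}$. Hence $K\le1/\beta\le n^{2/5}$ and $m^2/\nu\gtrsim T\beta^3\gtrsim T^{1/5}$. Lemma 3, (S.7) and a union bound over $n$ give $\mathbf v_{t-1}'\boldsymbol\lambda=\ell_t\{1+o_p(1)\}$ uniformly in $t$.

The $\ell_t$ increase with $t$, and $\max\ell_t^2\le\beta\rho$, while $W\gtrsim h\rho T$. Therefore $\sqrt T\max\ell_t^2=o(W)$.

Next we compare $hW$ with $V$. At dates with $1-\rho_n\ge\beta/\delta$, we have $\rho_n^K\to0$ uniformly. There, both $hG_n$ and $q(\rho_n)$ equal $\{1+o(1)\}\rho_nh/(1-\rho_n)$.

The other dates exist only if $\rho>1-\beta/\delta$, and there are $O(T\beta/\delta)$ of them. At these dates $hG_n$, $q(\rho_n)$ and $\mathbb E_*\mu_{n+1}^2$ are at most $2\beta$, so each sums to $O(Th/\delta)$. This is negligible, because (2.3) then gives $\sum_nq(\rho_n)\gtrsim Th/\delta^2$. Hence $hW=\{1+o(1)\}V$. The same comparison with Lemma 1 proves (S.6).

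*Case 2: $\rho>1$ and $\varepsilon^2\le h\log(2/\beta)$.* Here $\rho\to1$. Discard the dates after $\lfloor T/\rho\rfloor$. By (2.3), this changes $V$ by a bounded factor, and Case 1 applies.

*Case 3: $\rho>1$ and $\varepsilon^2>h\log(2/\beta)$.* Here $V\asymp Th\varepsilon^2\to\infty$, so $T\varepsilon^4\to\infty$. Take
$$n=T-\lfloor(1-\pi_0)\varepsilon T/2\rfloor,\qquad\delta=\max\big[\{\log(2/\beta)\}^{-1/2},\,V^{-1/3}\big].$$
For $t>n$ set $\ell_t=\sqrt{hG_n}$ and $d_t=\ell_t\mathbf v_n'\mathbf x_t$. Set both to zero at earlier dates, and let $W=\sum\ell_t^2$.

Since $\rho_n\ge(1+\rho)/2$, we have $q(\rho_n)\ge\varepsilon/2$. By (S.3), $\delta^2m^2/\nu\gtrsim\delta^2V\to\infty$ and $hW\gtrsim\delta V\to\infty$. Lemma 3 gives $\mathbf v_n'\boldsymbol\lambda=\sqrt{hG_n}\{1+o_p(1)\}$. Again $\sqrt T\max\ell_t^2=o(W)$, because $T-n\gg\sqrt T$.

*The three expansions.* In every case, uniformly in $t$,
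$$d_t=\ell_t\big[\ell_t\{1+o_p(1)\}f_t+\zeta_t\big],\qquad\max\ell_t\to0.$$
Here $\zeta_t$ is the projection of $\mathbf e_t$ on a unit vector determined by the past, so the $\zeta_t$ are independent $\mathcal N(0,1)$.

Summation by parts and A.2 give $\sum\ell_t^2f_t^2=W\{1+o(1)\}$. Chebyshev's inequality gives $\sum\ell_t^2\zeta_t^2=W\{1+o_p(1)\}$ and $\sum\ell_tf_t\zeta_t=O_p(\sqrt W)$. These prove the first and third expansions. The second follows from $\max\ell_t=o(T^{-1/4}\sqrt W)$, $\max|f_t|=O(T^{1/4})$ and $\max|\zeta_t|=O_p(\sqrt{\log T})$. ∎

## S3 Main Results

### S3.1 Proofs of Theorems 1 and 2

**The lower bound.** Lemmas 1 and 2 give $\mathrm{KL}(P_*\|Q)\le15V$. By Pinsker's inequality, $P_*$ and $Q$ are within $3\sqrt V$ in total variation. Power is at most the rejection probability under $P_*$, and size is at least that under $Q$. This proves Theorem 1(i).

**The test.** Take $d_t$ and $W$ from Lemma 4, setting $d_t=0$ if the recursion breaks down. Let $\vartheta\to0$ and put $\tilde d_t=d_t/\sqrt{(1+\vartheta)W}$. Proceeding in time order, replace $\tilde d_t$ by zero if $|\tilde d_t|>\vartheta$, or if it would bring the running sum of squares above one.

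With $\hat\sigma^2=T_0^{-1}\sum_{t>k_0}y_{t+1}^2$ and an independent $Z_0\sim\mathcal N(0,1)$, reject when
$$Z=\hat\sigma^{-1}\sum_{t>k_0}\tilde d_ty_{t+1}+\Big(1-\sum_{t>k_0}\tilde d_t^2\Big)^{1/2}Z_0>z_a.$$

Consider any sequence of laws in $\mathcal H_0$, with target variance $\sigma^2$. Then $\hat\sigma/\sigma\to_p1$. With $\sigma$ in place of $\hat\sigma$, $Z$ is a martingale whose conditional variances sum to exactly one. Split $Z_0$ into many small independent Gaussian increments. The sum of conditional fourth moments then vanishes, because $|\tilde d_t|\le\vartheta$. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) gives $Z\to_d\mathcal N(0,1)$. So the test has level $a$.

On $\mathcal H_1$, let $\vartheta\to0$ so slowly that, by Lemma 4, no replacement occurs with probability tending to one. Then $\hat\sigma\to_p1$, $\sum\tilde d_t^2\to_p1$, and
$$Z=\sqrt{hW}\{1+o_p(1)\}+\sum\tilde d_tu_{t+1}+o_p(1),\qquad\sum\tilde d_tu_{t+1}\to_d\mathcal N(0,1).$$
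This proves Theorem 1(ii) and the attainment in Theorem 2.

**The envelope.** Under the conditions of Theorem 2, Lemma 2 and (S.6) give $\mathrm{KL}(P_*\|Q)\le V_\infty/2+o(1)$. Let $D\in\{0,1\}$ be the decision of any out-of-sample test of level $a$. Choose a subsequence along which $P_*(D=1)$ tends to its upper limit and $(Z,D)$ converges in law under both $P_*$ and $Q$.

By data processing and lower semicontinuity, the divergence between the two joint limits is at most $V_\infty/2$. Their $Z$-marginals are $\mathcal N(\sqrt{V_\infty},1)$ and $\mathcal N(0,1)$, whose divergence is exactly $V_\infty/2$. The chain rule therefore forces the conditional law of $D$ given $Z$ to be the same in both limits.

In the limit, $D$ is thus a randomized test of level $a$ between these two normal laws. By the Neyman–Pearson lemma, its power is at most $\Phi(\sqrt{V_\infty}-z_a)$. ∎

### S3.2 Proofs of Proposition 1 and Corollary 1

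Run the recursion with $n=T$ and $\delta=\max[\{\log(2/\beta)\}^{-1/2},\{Thq(\rho)\}^{-1/3}]$. By (S.3), Lemma 3 applies with probability tending to one whenever $|p_1|\le2m$. Put $H=\sum_{j=1}^{2K}\rho^j$ and
$$S=\sum_{k=1}^K\Big\{\rho^{k-1/2}\,\frac{A_k^2-(N-k+1)}{\sqrt N}+\rho^k\,\frac{B_k^2-(T-k)}{\sqrt T}\Big\},$$
with $S=0$ if the recursion breaks down. Expand the squares in (S.2) and write $S=S_1+S_2+S_3$, as follows.

- $S_1$ collects the terms $p_k^2\Lambda_k$ and $r_k^2F_k$. Lemma 3 and $\theta/\sqrt N=\sqrt{\rho/T}$ give $S_1=HT^{-1/2}\{p_1^2+O_p(\delta m^2)\}$.
- $S_2$ collects the centred chi-squared terms, including $\xi_k^2$ and $\xi_k'^2$. It has mean zero and variance at most $2H$.
- $S_3$ collects the cross products. By Cauchy–Schwarz, $S_3^2\le4S_1U$, where $U\ge0$ and $\mathbb EU\le CT^{-1/2}\sum_{j\le2K}\rho^{j/2}\le C\sqrt{KH/T}=o(\sqrt H)$.

By (S.3), $h^2TH\ge c\,\delta\,Thq(\rho)\to\infty$. Therefore
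$$S/(Hh\sqrt T)=p_1^2/m^2+o_p(1).$$

For $\mathbf s_1$ proportional to the observed targets, (S.7) shows that this ratio tends to one. Now multiply the targets by independent fair signs. Then $p_1$ has conditional mean zero and conditional variance
$$\frac{\sum f_t^2y_{t+1}^2}{\sum y_{t+1}^2}=O_p(1+h\sqrt T)=o_p(m^2),$$
so the ratio tends to zero.

Reject if the observed $S$ strictly exceeds its values on $\lceil1/a\rceil$ independently sign-flipped samples. The power tends to one. Under the null of Proposition 1 these statistics are exchangeable, so the rejection probability is at most $a$. This proves the proposition.

For the corollary, put $\Delta=|\rho-1|+\beta$. For $\rho$ near one, (2.2) and (2.3) give
$$V\lesssim Thq(\rho)\,\Delta\log(4/\Delta).$$
Choose $\beta$ so that $Thq(\rho)\to\infty$ slowly enough. Then $\Delta\to0$ and $V\to0$. In the stated range of $\beta$, we have $Thq(\rho)\asymp T\beta^3\to\infty$ and $V\asymp T\beta^4\log(1/\beta)\to0$. All claims now follow from Proposition 1 and Theorem 1(i). ∎

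### S3.3 Proof of Theorem 3

Under $P_*$ the targets are independent with density $\varphi_\beta$. By A.4, $\hat\phi^2\to_p2$. Lyapunov's theorem gives
$$g_0=\frac{\sum(b_{1t}-b_{2t})y_{t+1}^2}{\gamma\sqrt{2T_0}}\to_d\mathcal N(0,1).$$

The innovation $\tilde y_{t+1}=y_{t+1}-\beta\mu_t$ satisfies $\mathbb E_*(e^{s\tilde y_{t+1}}\mid\mathcal F_t)\le e^{s^2}$. For $\mathcal F_t$-measurable $D_t$ and nonrandom $s>0$, the exponential supermartingale therefore gives
$$\Big|\sum D_t\tilde y_{t+1}\Big|\le s\sum D_t^2+O_p(1/s).\tag{S.8}$$
Lemma 1 gives $h\sum\mu_t^2=O_p(V)$. By (S.8) and Cauchy–Schwarz,
$$\sum(b_{1t}-b_{2t})(\hat u_{1,t+1}^2-y_{t+1}^2)=O_p(1+\sqrt V)=o_p(\sqrt T).$$
Hence
$$g=\{1+o_p(1)\}\Big\{g_0+\frac R{\gamma\sqrt{2T_0}}+o_p(1)\Big\},\qquad R=\sum b_{2t}(\hat u_{1,t+1}^2-L_{t+1}).$$

For the encompassing and power-enhanced statistics, $R$ is a constant multiple of $\sum b_{2t}d_t(\tilde y_{t+1}+\beta\mu_t-c_t)$. By A.4, (S.8) and Cauchy–Schwarz, $R=O_p\{T^{1/4}(1+\sqrt V)\}$.

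For the unadjusted accuracy statistics,
$$R=\sum b_{2t}\{2d_t\tilde y_{t+1}+2d_t(\beta\mu_t-c_t)-d_t^2\}.$$
Fix $\eta\in(0,1)$. By (S.8), the first term is at most $\eta\sum b_{2t}d_t^2+O_p(1)$. Using $2dw-(1-\eta)d^2\le w^2/(1-\eta)$, we obtain
$$R\le\frac h{1-\eta}\sum b_{2t}\mu_t^2+O_p(1+\sqrt V).\tag{S.9}$$

If $V=o(\sqrt T)$, both bounds give $g\le g_0+o_p(1)$. For $\beta=\beta_0T^{-1/4}$ and $\limsup\rho\le1$, we have $V\le Thq(\rho)=o(\sqrt T)$. This proves (i).

For (ii), the observed-factor least squares forecasts have $d_t=\beta f_t+d_t^\circ$ with $\sum(d_t^\circ)^2=O_p(1)$. Substituting into $R$ gives, as in Proposition 1 of MS,
$$g_f=g_0+\frac{h\sum b_{2t}}{\gamma\sqrt{2T_0}}+o_p(1).$$
The middle term has a positive limit.

Let $\bar\mu=\sum b_{2t}\mu_t^2/\sum b_{2t}\in[0,1]$. As $\rho$ is bounded, Lemma 1 gives $\mathbb E_*(1-\bar\mu)\ge2c_0$ for some $c_0>0$ and all large $T$. Hence $\bar\mu\le1-c_0$ with probability at least $c_0$. Take $\eta=c_0/2$ in (S.9). On that event, $g_f-g$ exceeds a positive constant up to an $o_p(1)$ term. ∎
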